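# A Short Proof of the Regret Bound for Online Model-Based Meta RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Yuan, Sun and Kitani (2022) bound the regret of an agent that adapts a meta dynamics model to each incoming environment and plans in the adapted model. Their proof follows the standard route through value functions, the simulation lemma and one-step $\ell_1$ errors. We give a proof that needs none of the three. The regret is the mean of a single bounded random variable, the cost difference between two rollouts in a random round. If the learned models generated the rollouts, this mean would be at most the planning error. One application of Pinsker's inequality transfers that fact to the true dynamics. The online learning bound, which the original proof quotes, is also proved here in a few lines. We recover the theorem with its stated leading constant, and its factor $cH^2$ improves to order $\sqrt{c}\,H^{3/2}$, where $c$ is the coverage coefficient and $H$ the horizon.

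**Keywords:** Model-based RL, Online Meta Learning, System Identification, Relative Entropy

## 1. Introduction

Model-based reinforcement learning (MBRL) fits a dynamics model to observed transitions and then plans in that model. When the dynamics change from round to round, as they do for a navigation system serving different drivers, the model must be adapted first. Song et al. (2022) adapt it by one gradient step, and they learn the starting point of that step online by Follow the Meta Leader (FTML). Their main theorem bounds the average excess cost over $T$ rounds by

$$\epsilon_{\rm oc}+cH^2\sqrt{\epsilon_{\rm model}}+\tilde O\big(cH^2/\sqrt T\big),$$

where $\epsilon_{\rm oc}$ is the planning error and $\epsilon_{\rm model}$ is the KL approximation error of the model class.

The original proof splits each round's gap into three differences of value functions and applies the simulation lemma to two of them. Hölder's inequality turns these into $\ell_1$ errors, and a change of measure moves the errors to the data distribution. Pinsker's inequality is then used at every state-action pair, and Jensen's inequality collects the square roots over pairs and over rounds. Last, the FTML regret bound is quoted from Finn et al. (2019).

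Most of these steps serve to enter and leave the $\ell_1$ distance. That detour is avoidable, because the learner controls a KL divergence and KL divergence already adds up along trajectories. We place all rounds, all time steps and both policies in one random experiment, and take one square root at the end.

This paper contributes: 1) a proof of the theorem from two short lemmas, using no earlier result from RL or online learning; 2) a sharper bound, which comes out of the same argument; 3) as a separate supplement, a high-probability version for training on sampled transitions, which the original proof identifies with training on expected losses.

## 2. Related Works

### 2.1 Agnostic System Identification

The reduction from MBRL to online learning is due to Ross and Bagnell (2012). So is the equal mixture of on-policy and exploration data, together with the coverage inequality we use for it. Their argument applies the simulation lemma (Kearns and Singh, 2002) twice, and Song et al. (2022) carry it over to the meta setting. Vemula et al. (2023) give a compact account of that argument and an alternative decomposition. For likelihood training, both still pass through value functions and one-step $\ell_1$ errors. The likelihood analysis of Dann et al. (2026) also uses Pinsker's inequality pointwise, followed by Jensen's inequality.

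### 2.2 Trajectory Divergences and Online Learning

Combining the KL chain rule with Pinsker's inequality is the classical method for bandit lower bounds (Auer et al., 2002; Lattimore and Szepesvári, 2020). Divergences between whole trajectories also drive upper bounds in interactive decision making (Foster and Rakhlin, 2023) and imitation learning (Foster et al., 2024). We borrow this idea. The step taken here is to apply it once, to the joint law of a random round and two rollouts, so that it performs the entire agnostic reduction. Sharper dependence on horizon and coverage has precedent as well: Wang et al. (2024) obtain it by a variance analysis, for realizable models and different algorithms.

The logarithmic regret of FTML is due to Finn et al. (2019). Our proof of it joins two known devices: the Taylor estimate for a convex function composed with a smooth map (Drusvyatskiy and Paquette, 2019, Lemma 4.2), and the telescoping of optimal values in the Strong FTRL Lemma (McMahan, 2017).

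## 3. Preliminaries

In round $t\in[T]$ the agent faces an MDP $(\mathcal S,\mathcal A,P^{(t)},H,C,\mu)$, with costs $C(s,a)\in[0,1]$ and initial distribution $\mu$. Only the kernel $P^{(t)}$ depends on $t$. A rollout of a policy $\pi$ in a kernel $P$ is a sequence $(s_0,a_0,\dots,s_{H-1},a_{H-1},s_H)$ with $s_0\sim\mu$, $a_h\sim\pi(s_h)$ and $s_{h+1}\sim P(\cdot|s_h,a_h)$.

Write $J(\pi;P)=\mathbb E\sum_{h<H}C(s_h,a_h)$, and let $d^\pi_P$ be the average over $h<H$ of the law of $(s_h,a_h)$. A sequence $\boldsymbol\pi=\{\pi^{(t)}\}_{t=1}^T$ from the policy class $\Pi$ has cost

$$J(\boldsymbol\pi)=\frac1T\sum_{t=1}^T J(\pi^{(t)};P^{(t)}).$$

Fix an exploration policy $\pi^e$ and set $\nu_t=d^{\pi^e}_{P^{(t)}}$. The coverage coefficient of a comparator sequence $\boldsymbol\pi'$ is

$$c=\max_t c^{\pi'^{(t)}}_{\nu_t}=\max_t\,\sup_{s,a}\frac{d^{\pi'^{(t)}}_{P^{(t)}}(s,a)}{\nu_t(s,a)}.$$

It compares probability distributions, so $c\ge1$. We take $c$ to be finite, since otherwise there is nothing to prove.

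We write $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\log(d\mathbb P/d\mathbb Q)$ and use two textbook facts (Cover and Thomas, 2006). The *chain rule* says that the divergence between two laws of a sequence is the sum of the divergences between their successive conditional laws, averaged under the first law. *Pinsker's inequality* says that $\|\mathbb P-\mathbb Q\|_1\le\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$.

## 4. Online Meta Model-based RL

We recall the algorithm of Song et al. with its parameters made explicit. Models $P_w$ are indexed by an open convex set $W\subset\mathbb R^n$, and meta parameters lie in a compact convex set $\Theta\subset W$. The warm start $\theta_1\in\Theta$ may be arbitrary. Round $t$ has three steps.

1. **Adapt.** Collect a rollout $\tau_t$ of $\pi^e$ and let $g_t(w)=-\sum_{(s,a,s')\in\tau_t}\log P_w(s'|s,a)$. The adaptation map $U_t:\Theta\to W$ is $U_t(\theta)=\theta-\alpha\nabla g_t(\theta)$, and the adapted model is $Q^{(t)}=P_{U_t(\theta_t)}$.

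2. **Plan.** Set $\widehat\pi^{(t)}=\mathrm{MPC}(Q^{(t)})$. Collect data with $\widehat\pi^{(t)}$ or $\pi^e$, chosen by a fair coin, so that the data distribution is $\rho_t=\frac12d^{\widehat\pi^{(t)}}_{P^{(t)}}+\frac12\nu_t$.

3. **Follow the meta leader.** Set
$$\ell_t(w)=\mathbb E_{(s,a)\sim\rho_t}\mathrm{KL}\big(P^{(t)}(\cdot|s,a)\,\|\,P_w(\cdot|s,a)\big),\qquad f_t=\ell_t\circ U_t,\qquad \theta_{t+1}\in\arg\min_{\theta\in\Theta}\sum_{i\le t}f_i(\theta).$$

Up to a constant, $\ell_t$ is the expected negative log-likelihood, which is the loss analyzed in the original proof. Song et al. print the two arguments of KL in the opposite order, but the quantity they compute is the one above. Appendix B treats the update on sampled losses.

## 5. Analysis

The proof has two parts: small model loss gives small regret, and FTML makes the model loss small. The hypotheses are those used in the original proof.

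**Assumption 1 (Optimal control oracle).** For every kernel $P$ and every $\pi\in\Pi$, we have $J(\mathrm{MPC}(P);P)-J(\pi;P)\le\epsilon_{\rm oc}$.

**Assumption 2 (Agnostic).** Some $\theta^*\in\Theta$ satisfies $\frac1T\sum_tf_t(\theta^*)\le\epsilon_{\rm model}$.

Song et al. ask for this error bound in every round and under arbitrary state-action distributions. Assumption 2 is the consequence that their proof uses.

**Assumption 3 (Regularity).** On $W$, each $\ell_t$ is differentiable and $m$-strongly convex, with $\|\nabla\ell_t\|\le G$. Each $g_t$ has a $\kappa$-Lipschitz Hessian of operator norm at most $\beta$. The step size satisfies $0\le\alpha\le\min\{\frac1{2\beta},\frac m{8\kappa G}\}$.

This hypothesis enters the original paper through the FTML lemma in its appendix. That lemma assumes strong convexity and a suitable step size, and refers to Finn et al. (2019) for the proof. Assumption 3 is a subset of the conditions of their Corollary 2, with the same range of step sizes. We state it on $W$ because a strongly convex function cannot have bounded gradients on all of $\mathbb R^n$. Appendix C shows that Assumptions 1 and 2 alone do not suffice.

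**Theorem 1.** *Under Assumptions 1–3, every sequence $\boldsymbol\pi'$ in $\Pi$ with coverage coefficient $c$ satisfies*

$$J(\widehat{\boldsymbol\pi})-J(\boldsymbol\pi')\le\epsilon_{\rm oc}+2(H-1)\sqrt{cH\Big(\epsilon_{\rm model}+\frac{9G^2(1+\log T)}{mT}\Big)}.\tag{1}$$

*In particular,*

$$J(\widehat{\boldsymbol\pi})-J(\boldsymbol\pi')\le\epsilon_{\rm oc}+cH^2\sqrt{\epsilon_{\rm model}}+3cH^2G\sqrt{\frac{1+\log T}{mT}}.\tag{2}$$

The complete proof is in Appendix A. Inequality (2) is the main theorem of Song et al., including the coefficient $1$ on $cH^2\sqrt{\epsilon_{\rm model}}$. Their own chain of inequalities gives $2\sqrt2$ there when constants are tracked. If costs are allowed to lie in $[-1,1]$, our square-root terms double, which is still below that value.

The theorem holds for each realization of the adaptation rollouts, so the comparator may be chosen in hindsight. This gives the no-regret statement.

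**Corollary 2.** *Let $\boldsymbol\pi^*_\theta$ be the sequence of optimal policies for the models $P_{U_t(\theta)}$, and let $R(T)=J(\widehat{\boldsymbol\pi})-\min_{\theta\in\Theta}J(\boldsymbol\pi^*_\theta)$. Suppose that, for every $T$, Assumptions 1–3 hold with the same constants and a minimizing sequence has coverage coefficient at most $c$. Then*

$$\limsup_{T\to\infty}R(T)\le\epsilon_{\rm oc}+cH^2\sqrt{\epsilon_{\rm model}}.$$

## 6. Summary

Planning in the learned models would be $\epsilon_{\rm oc}$-optimal if those models were true. Any further regret therefore distinguishes the models from the true dynamics, and the training loss limits how well they can be distinguished. This observation replaces the value-function analysis in the theorem of Song et al. and gives a stronger bound.

## Appendix A. Proofs

Fix a run of the algorithm, so that all models and policies are fixed. Let $L=\frac1T\sum_tf_t(\theta_t)$ be its average model loss. The first lemma bounds the regret in terms of $L$.

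**Lemma 3.** *Under Assumption 1, $\;J(\widehat{\boldsymbol\pi})-J(\boldsymbol\pi')\le\epsilon_{\rm oc}+2(H-1)\sqrt{cHL}$.*

*Proof.* Draw $t$ uniformly from $[T]$, and then draw independent rollouts of $\widehat\pi^{(t)}$ and $\pi'^{(t)}$. Let $\mathbb P$ be the law of this triple when both rollouts use $P^{(t)}$, and $\mathbb Q$ its law when both use $Q^{(t)}$. Let $Y$ be the cost of the first rollout minus the cost of the second. Then

$$\mathbb E_{\mathbb P}Y=J(\widehat{\boldsymbol\pi})-J(\boldsymbol\pi'),\qquad \mathbb E_{\mathbb Q}Y\le\epsilon_{\rm oc}.$$

The two laws differ only in their transitions. Write $k_t(s,a)=\mathrm{KL}(P^{(t)}(\cdot|s,a)\|Q^{(t)}(\cdot|s,a))\ge0$, and let $\widehat d_t,d'_t$ be the state-action distributions of the two policies in $P^{(t)}$. Since $\widehat d_t+d'_t\le\widehat d_t+c\nu_t\le2c\rho_t$, the chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac HT\sum_{t=1}^T\big(\mathbb E_{\widehat d_t}k_t+\mathbb E_{d'_t}k_t\big)\le2cHL.$$

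The time-$0$ term of $Y$ has the same mean under both laws, and the rest of $Y$ is at most $H-1$ in absolute value. By Pinsker's inequality,

$$\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb Q}Y\le(H-1)\|\mathbb P-\mathbb Q\|_1\le(H-1)\sqrt{4cHL}.\qquad\blacksquare$$

The second lemma bounds $L$.

**Lemma 4.** *Under Assumption 3, $\;\sum_tf_t(\theta_t)\le\min_{\theta\in\Theta}\sum_tf_t(\theta)+\frac{9G^2}m(1+\log T)$.*

*Proof.* Fix a round $i$ and points $x,y\in\Theta$. Put $u=y-x$, $v=U_i(y)-U_i(x)$ and $A=I-\alpha\nabla^2g_i(x)$. The Hessian bound and Taylor's theorem give $\|v\|\ge\frac12\|u\|$ and $\|v-Au\|\le\frac{\alpha\kappa}2\|u\|^2$. Also, $\nabla f_i(x)=A\nabla\ell_i(U_i(x))$ has norm at most $\frac32G$. Strong convexity of $\ell_i$ and the bound $\frac{\alpha\kappa G}2\le\frac m{16}$ now yield

$$f_i(y)-f_i(x)\ \ge\ \langle\nabla\ell_i(U_i(x)),v\rangle+\frac m2\|v\|^2\ \ge\ \langle\nabla f_i(x),u\rangle+\frac m{16}\|u\|^2.\tag{3}$$

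Let $F_t=\sum_{i\le t}f_i$, with $F_0=0$. Sum (3) over $i\le t$ at $x=\theta_t$ and $y=\theta_{t+1}$. Since $\theta_t$ minimizes $F_{t-1}$ on the convex set $\Theta$, we have $\langle\nabla F_{t-1}(\theta_t),u\rangle\ge0$. Hence

$$F_t(\theta_{t+1})-F_{t-1}(\theta_t)-f_t(\theta_t)\ \ge\ -\frac{3G}2\|u\|+\frac{tm}{16}\|u\|^2\ \ge\ -\frac{9G^2}{mt}.$$

Sum over $t$. The first two terms telescope to $F_T(\theta_{T+1})=\min_\Theta F_T$, and $\sum_{t\le T}1/t\le1+\log T$. $\blacksquare$

**Proof of Theorem 1.** Lemma 4 and Assumption 2 give $L\le\epsilon_{\rm model}+9G^2(1+\log T)/(mT)$. Substituting into Lemma 3 proves (1). Since $4(H-1)\le H^2$, we have $4(H-1)^2H\le H^4$. Together with $\sqrt c\le c$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, this proves (2). $\blacksquare$

**Proof of Corollary 2.** Apply (2) to the minimizing sequence and let $T\to\infty$. $\blacksquare$

## Appendix B. The Algorithm with Sampled Losses

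This appendix goes beyond the original analysis and is not needed for Theorem 1. The pseudocode of Song et al. maximizes likelihood on datasets $D_t$, each consisting of $K$ rollouts collected as in step 2. Equivalently, its update replaces $\ell_t$ by

$$\tilde\ell_t(w)=\frac1{KH}\sum_{(s,a,s')\in D_t}\log\frac{P^{(t)}(s'|s,a)}{P_w(s'|s,a)}.$$

**Proposition 5.** *Suppose that Assumption 1 holds. Suppose also that, almost surely, Assumption 2 holds for a $\theta^*$ fixed in advance and Assumption 3 holds for $\tilde\ell_t$. Then, with probability at least $1-\delta$, the sampled algorithm satisfies (2) for all $\boldsymbol\pi'$, with $1+\log T$ replaced by $\Lambda=1+\log T+16\log(1/\delta)$.*

*Proof.* Let $\tilde f_t=\tilde\ell_t\circ U_t$, and let $\mathbb E_t$ denote expectation given everything that precedes the collection of $D_t$. Then $\mathbb E_t\tilde f_t=f_t\ge0$. Put

$$Z_t=\tilde f_t(\theta_t)-\tilde f_t(\theta^*),\qquad r_t=\|\theta_t-\theta^*\|,\qquad S=\sum_tf_t(\theta_t),\qquad S^*=\sum_tf_t(\theta^*).$$

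Lemma 4 and its proof apply to $\tilde f_t$. They give $\sum_tZ_t\le\frac{9G^2}m(1+\log T)$ and $|Z_t|\le\frac32Gr_t$. Next, apply (3) to $\tilde f_t$ from the midpoint of $\theta_t$ and $\theta^*$ to each of these two points. Adding the two inequalities and taking $\mathbb E_t$ gives

$$f_t(\theta_t)+f_t(\theta^*)\ge\frac{m}{32}r_t^2.$$

Hoeffding's lemma (1963) states that $\mathbb Ee^{\eta(\mathbb EZ-Z)}\le e^{\eta^2b^2/2}$ whenever $|Z|\le b$. Applying it conditionally in each round shows that

$$\mathbb E\exp\sum_t\Big(\eta(\mathbb E_tZ_t-Z_t)-\tfrac98\eta^2G^2r_t^2\Big)\le1.$$

Take $\eta=m/(144G^2)$. By Markov's inequality, with probability at least $1-\delta$,

$$S-S^*\le\sum_tZ_t+\frac98\eta G^2\sum_tr_t^2+\frac{\log(1/\delta)}\eta\le\frac{S+S^*}4+\frac{9G^2\Lambda}m.$$

Therefore $L=S/T\le\frac53\epsilon_{\rm model}+12G^2\Lambda/(mT)$.

Substitute this into Lemma 3, which holds for every run. The inequality $x(1-x)^2\le\frac4{27}$ at $x=1/H$ gives $4(H-1)^2H\le\frac{16}{27}H^4$. The claim follows because $\frac{16}{27}\cdot\frac53<1$ and $\frac{16}{27}\cdot12<9$. $\blacksquare$

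## Appendix C. A Regularity Hypothesis Is Needed

Take $H=2$, a start state of cost $0$, and absorbing states *good* and *bad* of costs $0$ and $1$. Every round has the same kernel $P$. Action $0$ leads to each absorbing state with probability $\frac12$, and actions $1,\dots,T$ lead to *bad*. The exploration policy and the comparator both play action $0$, so $c=1$.

Let the model class be $\{P,P_1,\dots,P_T\}$, where $P_j$ differs from $P$ only in sending action $j$ to *good*. Give it a locally constant parametrization, so that adaptation changes nothing. With an exact planner, Assumptions 1 and 2 hold with $\epsilon_{\rm oc}=\epsilon_{\rm model}=0$.

If only actions $0,\dots,t-1$ have been played before round $t$, then $P_t$ has zero past loss and is a valid leader. Planning in $P_t$ selects action $t$. Starting from $P_1$, the algorithm can therefore have average regret $\frac12$ for every $T$.
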